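# Recovering Ideal Points from a Single Roll Call Matrix with Protest Votes: Optimal Rates up to the Identifiability Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo, Lim, Lee and Park (2025) model protest votes by sparse shifts in a probit item response model. Their main theorem says that the distribution of the votes determines the ideal points when the shifts involve fewer than half of the $I$ legislators and fewer than half of the $J$ bills. A legislature, however, supplies only one draw from this distribution. We determine how accurately that draw locates the ideal points, up to the boundary of identifiability. The error is governed by an explicit modulus of the discrimination parameters, which is finite exactly when the ideal points are identifiable. Suppose that up to $r\ge2$ legislators protest on up to $t$ bills, with $J/4\le t<J/2$. In one dimension, with discriminations bounded away from zero, the minimax mean squared error has order $1/J+\min\{r,\log(J/(J-2t))\}/I$. In two or more dimensions the logarithm is replaced by $(J/(J-2t))^2$. This is a lower bound for every set of bills, and it is attained for well-spread bills when $I\le J$. In that case, if $r$ is proportional to $I$, consistent estimation is possible if and only if $J-2t\gg J/\sqrt I$.

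## 1 Introduction

Ideal point models turn roll call votes into positions in a policy space (Poole and Rosenthal, 1997; Clinton, Jackman and Rivers, 2004). They assume that each vote reflects the legislator's policy preference. Protest votes violate this assumption. A progressive who opposes her party's bill because it does too little is recorded as voting with the conservatives, and is scaled as a moderate.

Seo, Lim, Lee and Park (2025), motivated by the record of "the Squad" in the U.S. House, give every vote its own shift parameter. Their Theorems 2 and 3 state that the model remains identifiable if the nonzero shifts lie in slightly fewer than half of the rows and slightly fewer than half of the columns. These theorems concern the exact probability of every vote. Each probability is observed through a single binary outcome, so the theorems do not say whether any estimator comes close to the truth.

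We replace the distribution by one observed matrix and prove the following.

* Theorem 1 gives the exact condition for identifiability. It supplies a rank hypothesis missing from the original statements, and shows that identifying the ideal points needs no limit on the number of protesters.
* Theorem 2, our main result, bounds the error of an estimator that knows neither the bill parameters nor the number of protest bills. It applies up to the identifiability boundary, and it allows a few further shifts on every other bill.
* Theorem 3 gives the corresponding lower bound, which holds even if the bill parameters are known.
* Theorem 4 transfers the guarantee to the bill parameters and to individual legislators.

Earlier work treats binary noise and corruption largely separately. Without shifts, error bounds for binary factor models are given by Davenport et al. (2014), Chen and Li (2022, 2024) and Huang and Gu (2026). The minimax mean squared error for the matrix of linear predictors is of order $1/I+1/J$. Londregan (1999) drew attention to the limits that binary data place on ideal point estimation. For real-valued matrices, Chandrasekaran et al. (2011), Hsu, Kakade and Zhang (2011) and Xu, Caramanis and Sanghavi (2012) recover low-rank structure when the corrupted fraction is small enough. The bounds of Klopp, Lounici and Tsybakov (2017) allow noise, but contain a term proportional to the corrupted fraction. Contamination close to one half has been studied for location models, where a logarithmic loss occurs in the Gaussian case (Kotekal and Gao, 2024; Chen, Sridharan and Steurer, 2024). Our one-dimensional rate is an analogue of that phenomenon. We know of no earlier rates near one half for a binary factor model.

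Our tools come from robust statistics. Producing a short list of candidates follows Charikar, Steinhardt and Valiant (2017), and spanning a candidate by random columns follows Fischler and Bolles (1981). Selection by pairwise tests is due to Le Cam and Birgé (see Birgé, 2006). Chen and Li (2024) also use data splitting in factor models. Our lower bound builds on the mixture argument for Huber's (1964) model in Chen, Gao and Ren (2018), which we modify to control the number of protest bills more finely than $\sqrt J$.

Section 2 fixes the model and Section 3 constructs the estimator. Section 4 states the theorems. Sections 5 and 6 evaluate the rates in one and in several dimensions, and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminary: Robust BIRT Model

In the robust Bayesian item response theory (BIRT) model, legislator $i$ has ideal point $\theta_i\in\mathbb R^K$ and bill $j$ has parameter $b_j=(\alpha_j,\beta_j)\in\mathbb R^d$, where $d=K+1$. The votes are independent, with
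$$
P(Y_{ij}=1)=\Phi(L_{ij}+\gamma_{ij}),\qquad L_{ij}=\alpha_j+\beta_j^\top\theta_i .
$$
We treat all parameters as fixed. Let $\Theta$, $X$ and $B$ have rows $\theta_i$, $x_i=(1,\theta_i)$ and $b_j$, so that $L=XB^\top$. We write $Y_j$ and $L_j$ for columns.

As in Seo et al. (2025), $\Theta$ is *normalized*: $\Theta^\top\mathbf 1=0$ and $\Theta^\top\Theta=I\cdot\mathrm{Id}$. The loss is the pseudometric
$$
\ell(\hat\Theta,\Theta)=\min_{O\text{ orthogonal}}\|\hat\Theta-\Theta O\|_F ,
$$
so $\ell^2/I$ is the mean squared error per legislator.

Let $\Delta(r,t)$ be the set of shift matrices $\Gamma=(\gamma_{ij})$ with at most $r$ nonzero rows and at most $t$ nonzero columns. The class of Seo et al. has $r=\lfloor (I-K-1)/2\rfloor$ and $t=\lfloor (J-K-1)/2\rfloor$. We always assume $2t<J$, and call
$$
g=J-2t
$$
the *margin*. The quantitative results use two assumptions.

* **(A1)** $|\theta_i|\le R$ and $|b_j|\le R$ for all $i,j$.
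* **(A2)** $\sum_{j\in G}\beta_j\beta_j^\top\succeq\kappa J\cdot\mathrm{Id}$ for every set $G$ of $J-t$ bills.

Here $|\cdot|$ is the Euclidean norm. Unless stated otherwise, positive constants $c,C,C_0,C_1,\dots$ depend only on $K,R,\kappa$. Estimators may be randomized.

## 3 Proposed Method

The estimator splits the bills into two folds and extracts a short list of candidates from each (Section 3.1). The bills then choose among the candidates by majority (Section 3.2). The margin may be a single bill, so every bill must take part in this choice. Each bill therefore judges the candidates built from the other fold.

Fix $\eta,\zeta\in(0,1/2]$ and an integer $s\ge0$, the number of shifts tolerated on an ordinary bill. Put
$$
\rho=\sqrt{1+s+I/J},\qquad \nu=C_0\rho\sqrt J,\qquad \mu=\frac{\kappa}{16R^2},\qquad n=\lceil\mu^{-K}\log(4/\zeta)\rceil,
$$
$$
\lambda=C_3\sqrt{\log(1/(\eta\zeta))},\qquad \Lambda=C_2\rho+\lambda .
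$$
The constants $C_0,\dots,C_3\ge1$ are fixed in Appendix A.2.

Let $\Psi$ equal $\Phi$ on $[-M,M]$, where $M=R\sqrt{1+R^2}$, and continue along the tangent lines outside this interval. Then $c\le\Psi'\le1$ everywhere, and $\Psi(L_{ij})=\Phi(L_{ij})$ under (A1). We apply $\Psi$ entrywise. For a normalized $I\times K$ matrix $U$, let $V_U$ be the span of $\mathbf 1$ and the columns of $U$, and let $\Pi_U$ be the orthogonal projection onto it.

### 3.1 Candidate Lists

Assign each bill to $F_1$ or $F_2$ by an independent fair coin. Call a set $S$ of bills *fittable* if $\|Y_S-\Psi(A)\|_{\rm op}\le\nu$ for some matrix $A$ of rank at most $d$.

For $f=1,2$, remove disjoint fittable sets of size at least $\mu J$ from $F_f$ until none remains. For each removed bill $j$, let $A_j$ be its column in the fitting matrix. Put $A_j=0$ for every other bill. All choices follow a fixed rule that uses only the votes in $F_f$.

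Draw $j_1,\dots,j_K$ independently and uniformly from $\{1,\dots,J\}$, and choose a normalized $U$ with $A_{j_1},\dots,A_{j_K}\in V_U$. The list $\mathcal L_f$ consists of the results of $n$ independent repetitions of this draw.

### 3.2 Selection by Majority

To compare normalized matrices $U$ and $U'$ on bill $j$, put $W=V_U+V_{U'}$, with orthogonal projection $\Pi_W$. Let $z_j\in W$ solve
$$
\Pi_W\big(\Psi(z_j)-Y_j\big)=0 .
$$
The solution exists and is unique, because the left side is the gradient of a strongly convex function on $W$. Set
$$
T_j=\operatorname{dist}(z_j,V_{U'})-\operatorname{dist}(z_j,V_U).
$$
Bill $j$ *supports* $U$ if $T_j>\Lambda$, supports $U'$ if $T_j<-\Lambda$, and otherwise abstains.

**Algorithm 1.**

1. Build $\mathcal L_1$ and $\mathcal L_2$. A *candidate* is a pair $(U_1,U_2)\in\mathcal L_1\times\mathcal L_2$ with $\ell(U_1,U_2)\le2C_1\rho$. If there is none, return any normalized matrix.
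2. For each two candidates, the bills in $F_2$ compare their first components and the bills in $F_1$ compare their second components. A candidate *beats* another if strictly more bills support it.
3. The *radius* of a candidate is its largest distance to a candidate that it does not beat. Distance is measured by $\ell$ between first components.
4. Return the first component $\hat\Theta$ of a candidate of smallest radius.

## 4 Theory

We first settle identifiability (Section 4.1). We then bound the error from a single matrix (Section 4.2) and treat the remaining parameters (Section 4.3).

### 4.1 Identifiability

Fix $(\Theta,B)$. We say that *the ideal points are identified* over $\Delta(r,t)$ if the following holds. Whenever $(\Theta,B,\Gamma)$ and $(\Theta',B',\Gamma')$ give the same distribution, with $\Theta'$ normalized and $\Gamma,\Gamma'\in\Delta(r,t)$, we have $\Theta'=\Theta O$ for an orthogonal $O$. The *bill parameters are identified* if, in addition, $\alpha_j'=\alpha_j$ and $\beta_j'=O^\top\beta_j$ for all $j$. Appendix A.1 proves the following.

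**Theorem 1.** *Let $I\ge K+2$ and $r,t\ge1$.*

*(i) The ideal points are identified if and only if every $g$ of the vectors $\beta_j$ span $\mathbb R^K$.*

*(ii) Suppose that this holds and $2r<I$. The bill parameters are identified if and only if every $I-2r$ of the vectors $x_i$ span $\mathbb R^{K+1}$.*

Theorems 2 and 3 of Seo et al. (2025) state no rank conditions, although their proofs use them. Some condition is needed, since $\Theta$ does not affect the distribution when all $\beta_j=0$. For parameters in general position, Theorem 1 contains both of their theorems.

### 4.2 Recovery from a Single Roll Call Matrix

Suppose that some legislators move in a direction $v$, by total Euclidean distance $D$. Bill $j$ detects the move when $D|\beta_j^\top v|$ is large. This suggests the definitions
$$
N(D)=\max_{|v|=1}\sum_{j=1}^J e^{-D^2(\beta_j^\top v)^2},\qquad \omega(u)=\inf\{D\ge0:N(D)\le u\},
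$$
with $\inf\emptyset=\infty$. Thus $N(D)$ is a soft count of the bills that miss the move.

By compactness of the sphere, $N(D)$ decreases to $\max_{|v|=1}\#\{j:\beta_j^\top v=0\}$ as $D\to\infty$. The condition in Theorem 1(i) is therefore equivalent to $\omega(g-\tfrac12)<\infty$. The next two theorems show that the size of $\omega$ near $g$ determines the error. They are proved in Appendices A.2 and A.3.

**Theorem 2 (upper bound).** *Assume (A1) and (A2), and suppose that at most $t$ columns of $\Gamma$ have more than $s$ nonzero entries. Suppose that $\omega_+=\omega((1-\eta)g)$ is finite. Let $h>0$ satisfy*
$$
\#\{j:|\beta_j^\top v|<h\}\le(1-\eta/2)\,g\qquad\text{for every unit vector }v. \tag{1}
$$
*The value $h=\sqrt{\eta/2}\,/\omega_+$ always does. With probability at least $1-\zeta-Ce^{-cJ}$, the output of Algorithm 1 satisfies*
$$
\ell(\hat\Theta,\Theta)\le C\Big(\omega_++\frac{\rho+\lambda}{h}\Big). \tag{2}
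$$
*In particular, $\ell(\hat\Theta,\Theta)\le C_{\eta,\zeta}\,\rho\,\omega_+$, where the constant may also depend on $\eta$ and $\zeta$.*

*If $\Gamma$ is known to have at most $r$ nonzero rows, a modified estimator satisfies both (2) and $\ell(\hat\Theta,\Theta)\le C(\rho+\sqrt r)$ with the same probability.*

The case $s=0$ covers $\Delta(r,t)$ for every $r\le I$. With $\eta=1/(2g)$, the bound (2) is finite whenever the ideal points are identified. For $s\ge1$, shifts may occur on every bill.

**Theorem 3 (lower bound).** *Let $R\ge2\sqrt K$, $I\ge4K$, $2\le r\le I$ and $\eta\in(0,1/2]$. Fix any bill parameters with $|b_j|\le R$, and put $\omega_-=\omega((1+\eta)g)$. There is $c_\eta>0$, depending only on $K,R,\eta$, such that every estimator, even one that knows $B$, satisfies*
$$
\sup_{\Theta,\ \Gamma\in\Delta(r,t)}P\Big(\ell(\hat\Theta,\Theta)\ge c_\eta\big[\sqrt{I/J}+\min\{\sqrt r,\omega_-\}\big]\Big)\ge\frac13 .
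$$
*The supremum is over normalized $\Theta$ satisfying (A1).*

Suppose that $I$ and $J$ have the same order and (A2) holds. The optimal loss over $\Delta(r,t)$ then lies between constant multiples of
$$
1+\min\{\sqrt r,\ \omega((1+\eta)g)\}\qquad\text{and}\qquad 1+\min\{\sqrt r,\ \omega((1-\eta)g)\}.
$$
These two expressions differ only by an arbitrarily small relative change in the margin.

### 4.3 Bill Parameters and Individual Legislators

As in Theorem 1(ii), recovering all bill parameters requires a majority of sincere legislators. Let $\varepsilon_i=J^{-1}\#\{j:\gamma_{ij}\ne0\}$ be the protest rate of legislator $i$. Appendix A.4 proves the following.

**Theorem 4.** *Assume (A1), (A2), $\Gamma\in\Delta(r,t)$ and $2r<I$. Suppose that, for some $\sigma>0$, $\sum_{i\in S}x_ix_i^\top\succeq\sigma^2I\cdot\mathrm{Id}$ for every set $S$ of $I-2r$ legislators. Let $\hat\Theta$ be any normalized estimator, let $O$ attain $\ell(\hat\Theta,\Theta)$, and put*
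$$
e_*=\frac{\ell(\hat\Theta,\Theta)+\sqrt{1+I/J}}{\sigma\sqrt I}.
$$
*From $\hat\Theta$, $Y$ and $r$ one can construct $\hat b_j$ and $\tilde\theta_i$ such that, with probability at least $1-\zeta-2e^{-J}$,*
$$
\frac1J\sum_j\big|\hat b_j-(\alpha_j,O^\top\beta_j)\big|^2\le Ce_*^2,
\qquad
|\tilde\theta_i-O^\top\theta_i|\le C\Big(e_*+\varepsilon_i+\sqrt{\frac{\log(I/\zeta)}J}\Big)\ \text{ for all } i .
$$

Some dependence on $\varepsilon_i$ is unavoidable. For $r=2$ and $t$ a fixed fraction of $J$, the proof of Theorem 3 exchanges two legislators who are a fixed distance apart, and no test detects the exchange reliably.

## 5 Application: The One-Dimensional Model

For fixed bill parameters, let $\mathcal R$ be the infimum of all $x$ for which some estimator has $P(\ell^2/I>x)\le1/4$ uniformly over the pairs $(\Theta,\Gamma)$ in Theorem 3. We call $\mathcal R$ the minimax mean squared error.

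In this section and the next, assume the hypotheses of Theorem 3, that $J/4\le t<J/2$, and that $J$ exceeds a sufficiently large constant. The upper bounds are attained without knowledge of $B$. Both corollaries are proved in Appendix A.5.

**Corollary 1.** *Let $K=1$ and $|\beta_j|\ge\beta_{\min}>0$ for all $j$. With constants depending only on $R$ and $\beta_{\min}$,*
$$
\mathcal R\asymp\frac1J+\frac1I\min\Big\{r,\ \log\frac{J}{J-2t}\Big\}.
$$

On the full class of Seo et al. (2025) the margin is two or three bills, and the rate is $1/J+\min\{1,(\log J)/I\}$. Thus, when $\log J=o(I)$, their one-dimensional theorem extends to consistent estimation with no further restriction on the shifts.

## 6 Multidimensional Extension

When $K\ge2$, some direction is always nearly orthogonal to many discrimination vectors. This changes the rate.

**Corollary 2.** *Let $K\ge2$. For every choice of bill parameters with $|b_j|\le R$,*
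$$
\mathcal R\ \ge\ c\left[\frac1J+\frac1I\min\Big\{r,\ \Big(\frac{J}{J-2t}\Big)^2\Big\}\right],
$$
*where $c$ depends only on $K,R$. The reverse inequality holds, with a constant depending only on $K,R,A$, if $I\le J$ and*
$$
\#\{j:|\beta_j^\top v|\le x\}\le AJx+g/4\qquad\text{for all }x>0\text{ and all unit vectors }v. \tag{3}
$$

Condition (3) says that the discrimination vectors do not cluster near a hyperplane. For example, it holds with $A=1$ for $\beta_j=(\cos(\pi j/J),\sin(\pi j/J))$ and $g\ge4$.

Suppose that $r\asymp I\le J$ and (3) holds. Then
$$
\mathcal R\to0\quad\Longleftrightarrow\quad\frac{(J-2t)\sqrt I}{J}\to\infty .
$$
For $I\le J$, the lower bound also shows that no estimator is uniformly consistent on the full multidimensional class of Seo et al. (2025), whatever the bill parameters.

## 7 Conclusion

The condition that makes the robust BIRT model identifiable has a quantitative form, the modulus $\omega$, which controls the error attainable from one roll call matrix. In one dimension, with discriminations bounded away from zero, protests on almost half of the bills cost only a logarithm. In higher dimensions, a margin of larger order than $J/\sqrt I$ is needed when a fixed fraction of the legislators may protest.

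Three questions remain open here. The search for fittable sets is exhaustive, so we make no claim of computational efficiency, and our results do not concern the EM algorithm of Seo et al. For $I\gg J$, our general bounds can differ by a factor $\sqrt{I/J}$ in $\ell$. For $I\ll J$ and $t=o(J)$, we do not claim that the term $1/I$ in the mean squared error is necessary.

## Appendix A: Proofs of the Results in the Main Text

### A.1 Proof of Theorem 1

Since $\Phi$ is injective, two distributions agree exactly when $L+\Gamma=L'+\Gamma'$. The sufficiency arguments follow Seo et al. (2025).

(i) Assume the spanning condition. At least $g$ columns vanish in both $\Gamma$ and $\Gamma'$. Centering these columns of $L$ and $L'$ gives $\Theta\beta_j=\Theta'\beta_j'$. These $\beta_j$ span $\mathbb R^K$, so $\Theta$ and $\Theta'$ have the same column space. Normalization then gives $\Theta'=\Theta O$ with $O$ orthogonal.

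Conversely, let $v\ne0$ be orthogonal to $g$ of the $\beta_j$. Since $I>d$, some coordinate vector $\mathbf e_i$ lies outside $V_\Theta$. Put $\tilde\Theta=\Theta+\mathbf e_iv^\top$. The matrix $[\mathbf 1,\tilde\Theta]$ has rank $d$, and its column space differs from $V_\Theta$. Normalize $\tilde\Theta$ by an affine map to obtain $\Theta'$, and choose $B'$ so that $L'=[\mathbf 1,\tilde\Theta]B^\top$. Then $L'-L$ is supported on one row and at most $2t$ columns. It therefore equals $\Gamma-\Gamma'$ for some $\Gamma,\Gamma'\in\Delta(1,t)$, while $V_{\Theta'}\ne V_\Theta$.

(ii) Rotate so that $\Theta'=\Theta$. For at least $I-2r$ legislators we have $x_i^\top(b_j-b_j')=0$ for all $j$. The spanning condition gives $B'=B$.

Conversely, let $w\neq0$ be orthogonal to $I-2r$ of the $x_i$. Replacing $b_1$ by $b_1+w$ changes $L$ in one column and at most $2r$ rows. The change is a difference of two members of $\Delta(r,1)$. ∎

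### A.2 Proof of Theorem 2

**Lemma 1.** *If $\operatorname{rank}(A-A')\le2d$, then $\|A-A'\|_F\le C\|\Psi(A)-\Psi(A')\|_{\rm op}$.*

*Proof.* Since $\Psi'\ge c$,
$$
c\|A-A'\|_F^2\le\langle\Psi(A)-\Psi(A'),A-A'\rangle\le\|\Psi(A)-\Psi(A')\|_{\rm op}\sqrt{2d}\,\|A-A'\|_F .\qquad∎
$$

**Lemma 2.** *For normalized $U$, put $E_U=(\mathrm{Id}-\Pi_U)\Theta$. Then $\operatorname{dist}(L_j,V_U)=|E_U\beta_j|$. For normalized $U,U'$,*
$$
\|E_U\|_F\le\ell(U,\Theta)\le\sqrt2\,\|E_U\|_F,\qquad\|E_U-E_{U'}\|_F\le2\ell(U,U').
$$

*Proof.* The identity holds because $\mathbf 1\in V_U$. Let $a_1,\dots,a_K\in[0,1]$ be the singular values of $U^\top\Theta/I$. Then $\ell(U,\Theta)^2=2I\sum(1-a_k)$ and $\|E_U\|_F^2=I\sum(1-a_k^2)$, which gives the first two inequalities.

For the last, rotate $U'$ so that $\|U-U'\|_F=\ell(U,U')$. Then $\Pi_U-\Pi_{U'}=(UU^\top-U'U'^\top)/I$ has Frobenius norm at most $2\ell(U,U')/\sqrt I$, and $\|\Theta\|_{\rm op}=\sqrt I$. ∎

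**Step 1: preliminaries.** By continuity, $N(\omega_+)\le(1-\eta)g<N(0)$, so $\omega_+>0$. For $h=\sqrt{\eta/2}/\omega_+$, the count in (1) is at most
$$
e^{\eta/2}N(\omega_+)\le e^{\eta/2}(1-\eta)g\le(1-\eta/2)g,
$$
as claimed. Any $h$ satisfying (1) is at most $R$.

Fix a set $G$ of exactly $J-t$ bills, each with at most $s$ shifts. Put $\xi=Y-\mathbb EY$. For $j\in G$,
$$
Y_j=\Psi(L_j)+\xi_j+\chi_j,\qquad|\chi_j|\le\sqrt s, \tag{4}
$$
where $\chi_j$ is deterministic. The entries of $\xi$ are independent, centered and bounded by one. By Vershynin (2018, Theorem 4.4.5), with probability at least $1-2e^{-J}$,
$$
\|\xi\|_{\rm op}\le C(\sqrt I+\sqrt J). \tag{5}
$$
Choose $C_0$ so that (4) and (5) imply $\|Y_G-\Psi(L_G)\|_{\rm op}\le\nu$. Every subset of $G$ is then fittable.

Apply Hoeffding's inequality entrywise to the fold assignment. By (A2), with probability at least $1-Ce^{-cJ}$,
$$
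\sum_{j\in G\cap F_f}\beta_j\beta_j^\top\succeq\frac{\kappa J}4\,\mathrm{Id},\qquad f=1,2. \tag{6}
$$

**Step 2: each list has an accurate member.** Assume (5) and (6), and fix $f$. At most $1/\mu$ sets are removed from $F_f$, and fewer than $\mu J$ bills of $G\cap F_f$ remain. For each removed set $S$, Lemma 1 applied to the columns $S\cap G$ gives
$$
\sum_{j\in S\cap G}|A_j-L_j|^2\le C\nu^2 .
$$
The sum over all removed bills of $G$ is therefore at most $C\rho^2J$. Hence there is a set $G'\subseteq G\cap F_f$, omitting at most $2\mu J$ of its bills, on which $|A_j-L_j|\le C\rho$.

By (6) and the choice of $\mu$, we have $\sum_{G'}\beta_j\beta_j^\top\succeq(\kappa J/8)\,\mathrm{Id}$. For each unit $v$, it follows that at least $\mu J$ bills of $G'$ satisfy $(\beta_j^\top v)^2\ge\kappa/16$.

Apply this successively, with $v$ orthogonal to the vectors already drawn. With probability at least $\mu^K$, all of $j_1,\dots,j_K$ lie in $G'$ and each $\beta_{j_k}$ is at distance at least $\sqrt\kappa/4$ from the span of its predecessors. The matrix $[\beta_{j_1},\dots,\beta_{j_K}]$ then has bounded entries and determinant at least $(\sqrt\kappa/4)^K$ in absolute value. Its inverse is therefore bounded.

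The resulting $U$ satisfies $|E_U\beta_{j_k}|\le|L_{j_k}-A_{j_k}|\le C\rho$ for every $k$. Thus $\|E_U\|_F\le C\rho$, and Lemma 2 gives $\ell(U,\Theta)\le C_1\rho$. This fixes $C_1$.

By the choice of $n$, outside an event of probability at most $\zeta/2$ there are $U_f^*\in\mathcal L_f$ with
$$
\ell(U_f^*,\Theta)\le C_1\rho,\qquad f=1,2. \tag{7}
$$
In particular, $(U_1^*,U_2^*)$ is a candidate.

**Step 3: the behavior of one bill.** Let $j\in G$ compare $U$ with $U'$. Put
$$
y_j=|E_{U'}\beta_j|,\qquad Z_j=|\Pi_W\xi_j|,\qquad m_j=\Pi_WL_j .
$$
Suppose that $\ell(U,\Theta)\le C_1\rho$. Then $|L_j-m_j|\le\operatorname{dist}(L_j,V_U)\le RC_1\rho$. Since $z_j-m_j\in W$, the definition of $z_j$ and (4) give
$$
\begin{aligned}
c|z_j-m_j|^2&\le\langle\Psi(z_j)-\Psi(m_j),z_j-m_j\rangle=\langle Y_j-\Psi(m_j),z_j-m_j\rangle\\
&\le\big(Z_j+\sqrt s+|L_j-m_j|\big)\,|z_j-m_j| .
\end{aligned}
$$
Hence $|z_j-L_j|\le C(\rho+Z_j)$. Distance to a subspace is 1-Lipschitz, so for a suitable $C_2$,
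$$
T_j\ge y_j-C_2(\rho+Z_j).
$$

For any pair $(U,U')$, call $j\in G$ *exceptional* if $C_2Z_j>\lambda+y_j/2$. We have shown that
$$
T_j\ge y_j/2-\Lambda\quad\text{if }\ell(U,\Theta)\le C_1\rho\text{ and }j\text{ is not exceptional}. \tag{8}
$$
Such a bill never supports $U'$, and it supports $U$ if $y_j>4\Lambda$.

**Step 4: there are few exceptional bills.** Put $H=C_4(\omega_++\Lambda/h)$, with $C_4$ large. Call $U'$ *far* if $\ell(U',\Theta)\ge H$. If $U'$ is far and $v$ is a leading right singular vector of $E_{U'}$, Lemma 2 gives
$$
|E_{U'}\beta_j|\ge\frac H{\sqrt{2K}}\,|\beta_j^\top v|\qquad\text{for all }j. \tag{9}
$$

Condition on the folds and on $\mathcal L_f$. Fix $U,U'\in\mathcal L_f$ with $U'$ far. The columns $\xi_j$ with $j\notin F_f$ are independent of this conditioning. Since $\dim W\le2d$, Hoeffding's inequality in an orthonormal basis of $W$ gives $P(Z_j>x)\le4d\,e^{-x^2/d}$. A bill $j\in G\setminus F_f$ is therefore exceptional with probability at most $4d\,e^{-c\lambda^2-cy_j^2}$.

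For $C_4$ large, (9) gives $cy_j^2\ge\omega_+^2(\beta_j^\top v)^2$. The expected number of exceptional bills in $G\setminus F_f$ is then at most
$$
4d\,e^{-c\lambda^2}N(\omega_+)\le4d\,e^{-c\lambda^2}g .
$$
There are at most $2n^2$ triples $(f,U,U')$. By Markov's inequality, outside an event of probability $64dn^2e^{-c\lambda^2}/\eta$, every triple with $U'$ far has fewer than $\eta g/8$ exceptional bills in $G\setminus F_f$. Since $n\le C/\zeta$ and $\eta\zeta\le1/4$, we can fix $C_3$ so that this probability is at most $\zeta/2$.

**Step 5: the accurate candidate beats every distant one.** Work on the intersection of the events above. Let $(U_1',U_2')$ be a candidate with $\ell(U_1',\Theta)\ge H+2C_1\rho$. Both of its components are far. In its comparison with $(U_1^*,U_2^*)$, fewer than $\eta g/4$ bills of $G$ are exceptional in total.

Call $j\in G$ *weak* if $y_j\le4\Lambda$, where $y_j$ refers to the component that bill $j$ judges. Lemma 2 gives $\|E_{U_1'}-E_{U_2'}\|_F\le4C_1\rho$. So a weak bill in either fold satisfies
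$$
|E_{U_1'}\beta_j|\le4\Lambda+4RC_1\rho\le C\Lambda .
$$
Apply (9) to $U_1'$. For $C_4$ large, all weak bills satisfy $|\beta_j^\top v|<h$ with one and the same $v$. By (1), there are at most $(1-\eta/2)g$ of them.

Now use (7) and (8), and count all $t$ bills outside $G$ against $(U_1^*,U_2^*)$. Its lead is strictly greater than
$$
(J-t)-(1-\eta/2)g-2\cdot\frac{\eta g}4-t=0 .
$$
Its radius is therefore at most $H+3C_1\rho$, and so is the radius of the selected candidate. One of these two candidates does not beat the other, so their distance is at most $H+3C_1\rho$. Hence $\ell(\hat\Theta,\Theta)\le H+4C_1\rho$. Since $h\le R$, this proves (2).

**Step 6: a known bound on the number of protesters.** If $\Gamma$ has at most $r$ nonzero rows, then $\|\mathbb EY-\Psi(L)\|_F\le\sqrt{rJ}$. Let $(\Theta^\circ,B^\circ)$ minimize $\|Y-\Psi(L^\circ)\|_{\rm op}$ over the compact set of normalized parameters satisfying (A1). On the event (5), Lemma 1 gives $\|L^\circ-L\|_F\le C(\rho+\sqrt r)\sqrt J$. By (A2),
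$$
\kappa J\|E_{\Theta^\circ}\|_F^2\le\sum_j|E_{\Theta^\circ}\beta_j|^2\le\|L^\circ-L\|_F^2 .
$$
Thus $\ell(\Theta^\circ,\Theta)\le H^\circ:=C_5(\rho+\sqrt r)$. This bound does not require $\omega_+<\infty$.

Keep $\hat\Theta$ if $\ell(\hat\Theta,\Theta^\circ)\le2H^\circ$, and otherwise return $\Theta^\circ$. The loss is at most $3H^\circ$ in both cases. The replacement occurs only when $\ell(\hat\Theta,\Theta)>H^\circ$, so it never increases the loss. ∎

### A.3 Proof of Theorem 3

In this proof, constants do not involve $\kappa$.

**Step 1: a family of normalized configurations.** Let $v=v_1,\dots,v_K$ be an orthonormal basis, let $1\le k\le I/4$, and let $0<a\le1$. For $\tau\in\{\pm1\}^k$, define $\Theta_\tau$ as follows.

* For $l\le k$, place legislators $2l-1$ and $2l$ at $\tau_lav$ and $-\tau_lav$.
* With $n_0=\lfloor I/(4K)\rfloor$, place $n_0$ legislators at each of the points $\pm a_qv_q$. Here $2n_0a_1^2=I-2ka^2$, and $2n_0a_q^2=I$ for $q\ge2$.
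* Place all other legislators at the origin.

Each $\Theta_\tau$ is normalized. It satisfies (A1), because $n_0\ge I/(8K)$ gives $a_q^2\le4K$.

Suppose that $\tau$ and $\tau'$ differ in $m$ places. Then $\Theta_\tau^\top\Theta_{\tau'}=I\cdot\mathrm{Id}-4ma^2vv^\top$ is positive semidefinite, so the identity is an optimal rotation and
$$
\ell(\Theta_\tau,\Theta_{\tau'})^2=8ma^2 .
$$
Without shifts, all vote probabilities are bounded away from zero and one. The two laws of column $j$ therefore have Kullback–Leibler divergence, in either direction, at most
$$
C\,\ell(\Theta_\tau,\Theta_{\tau'})^2(\beta_j^\top v)^2. \tag{10}
$$

It suffices to prove the bound separately for each of the two terms in the theorem.

**Step 2: the term $\sqrt{I/J}$.** We use Assouad's argument. Take $\Gamma=0$, $k=\lfloor I/4\rfloor$ and $a=c/\sqrt J$. For small $c$, (10) and Pinsker's inequality show that neighboring sign vectors give laws within $1/50$ in total variation.

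Under the uniform prior on $\tau$, any estimator $\hat\tau$ then has at least $0.49k$ wrong signs in expectation. It has at least $k/5$ wrong signs with probability at least $0.29/0.8>1/3$. Let $\hat\tau$ minimize $\ell(\hat\Theta,\Theta_{\hat\tau})$. On that event,
$$
\ell(\hat\Theta,\Theta_\tau)\ge\tfrac12\ell(\Theta_{\hat\tau},\Theta_\tau)\ge c\sqrt{I/J}.
$$

**Step 3: random protests.** Assume $\omega_->0$, and put $D=\min\{\sqrt r,\omega_-/2\}$. There is a unit vector $v$ for which the numbers $q_j=D|\beta_j^\top v|$ satisfy
$$
\sum_je^{-q_j^2}>(1+\eta)g. \tag{11}
$$
Take $k=\min\{\lfloor r/2\rfloor,\lfloor I/4\rfloor\}\ge r/8$ and $a=\delta D/\sqrt{8k}\le\delta$. The constant $\delta\in(0,1)$ will depend only on $K,R,\eta$.

Let $\Theta^0$ and $\Theta^1$ correspond to the two constant sign vectors, so that $\ell(\Theta^0,\Theta^1)=\delta D$. Let $P_j^0,P_j^1$ be the unshifted laws of the first $2k$ votes on bill $j$. By (10), both divergences between them are at most $C\delta^2q_j^2$. All other votes have the same law under the two configurations.

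Suppose that $u_j^0,u_j^1\in[0,1]$ satisfy
$$
\sum_{y\in\{0,1\}^{2k}}\max\{u_j^0P_j^0(y),\,u_j^1P_j^1(y)\}\le1. \tag{12}
$$
Some probability distribution then dominates both $u_j^0P_j^0$ and $u_j^1P_j^1$. Hence there are distributions $Q_j^0,Q_j^1$ with
$$
u_j^0P_j^0+(1-u_j^0)Q_j^0=u_j^1P_j^1+(1-u_j^1)Q_j^1 .
$$

Under hypothesis $m\in\{0,1\}$, use $\Theta^m$ and generate the columns of $\Gamma$ independently. With probability $u_j^m$, column $j$ is zero. Otherwise, draw $y\sim Q_j^m$, and set $\gamma_{ij}=(2y_i-1)T$ for $i\le2k$ and $\gamma_{ij}=0$ for $i>2k$. As $T\to\infty$, the two marginal laws of $Y$ converge to the same law.

At most $2k\le r$ rows are shifted. In Step 4 we choose the $u_j^m$ so that, under each hypothesis,
$$
P(\text{more than }t\text{ columns are shifted})\le1/10. \tag{13}
$$
Granting this, at least one of the events $\{\ell(\hat\Theta,\Theta^m)\ge\delta D/2\}$ has probability at least $1/2$ under the common limit law. For large finite $T$, some $\Gamma\in\Delta(r,t)$ then gives that event probability at least $1/3$ under $\Theta^m$. This is the required bound.

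**Step 4: controlling the number of protest bills.** Choose $q_*$, depending only on $\eta$, so that $\eta e^{q_*^2/2}\ge4000e^2$.

*Case 1: at least $(1+\eta/2)g$ bills have $q_j\le q_*$.* Select $n_1=\lceil(1+\eta/2)g\rceil\le2g$ of them. On these bills put
$$
u_j^0=u_j^1=\frac1{1+\mathrm{TV}(P_j^0,P_j^1)} .
$$
Then (12) holds with equality, and Pinsker's inequality gives $1-u_j^m\le C\delta q_*$.

Split the other $J-n_1$ bills as evenly as possible. Use $(u_j^0,u_j^1)=(1,0)$ on one part and $(0,1)$ on the other. Under either hypothesis, the number of these bills that are shifted is at most
$$
\lceil(J-n_1)/2\rceil=t-\lfloor(n_1-g)/2\rfloor .
$$
The total can exceed $t$ only if at least $(n_1-g)/2\ge\eta g/4$ selected bills are shifted. By Markov's inequality this has probability at most $C\delta q_*/\eta$. So (13) holds for small $\delta$.

*Case 2: fewer than $(1+\eta/2)g$ bills have $q_j\le q_*$.* By (11), $\sum_{q_j>q_*}e^{-q_j^2}\ge\eta g/2$. Put $w_j=\frac12e^{-2-q_j^2/2}$. Then
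$$
S:=\sum_jw_j\ge\frac{e^{q_*^2/2}}{2e^2}\cdot\frac{\eta g}2\ge1000g .
$$

Take $\delta$ so small that both divergences between $P_j^0$ and $P_j^1$ are at most $q_j^2/4$. Under $P_j^1$, the negative part of $\log(P_j^1/P_j^0)$ has expectation at most one. Its positive part therefore has expectation at most $1+q_j^2/4$, and Markov's inequality gives
$$
P_j^1\Big(\frac{P_j^1}{P_j^0}>\frac1{2w_j}\Big)\le\frac{1+q_j^2/4}{2+q_j^2/2}=\frac12 .
$$
Outside this event, $w_jP_j^1\le P_j^0/2\le(1-w_j/2)P_j^0$. So for $(u_j^0,u_j^1)=(1-w_j/2,\,w_j)$, the sum in (12) is at most $(1-w_j/2)+w_j/2=1$. By symmetry, $(w_j,\,1-w_j/2)$ also satisfies (12).

Order the bills by $w_j$, and use these two choices alternately. The two groups differ in size by at most one, and their sums of $w_j$ differ by at most $1/2$. Under either hypothesis, the number of unshifted bills has mean at least $J/2+S/4-1$ and variance at most $S$.

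We need this number to be at least $J-t=J/2+g/2$. Since $S/4-1-g/2\ge S/8$, Chebyshev's inequality bounds the probability of failure by $64/S<1/10$. This proves (13). ∎

### A.4 Proof of Theorem 4

Rotate the true parameters so that $O=\mathrm{Id}$, and work on the event (5). Put $\hat X=[\mathbf 1,\hat\Theta]$ and $\Omega=\ell(\hat\Theta,\Theta)+\sqrt{1+I/J}$.

Choose a set $\hat S$ of $I-r$ rows, and a matrix $\hat B$ with rows of norm at most $R$, to minimize the operator norm of $Y-\Psi(\hat X\hat B^\top)$ on the rows $\hat S$. Let $S$ be a set of $I-r$ unshifted rows. Since $\|(\hat X-X)B^\top\|_F\le R\sqrt J\,\Omega$, the pair $(S,B)$ has value at most $C\sqrt J\,\Omega$.

On the rows $S_0=S\cap\hat S$, Lemma 1 now gives $\|(\hat X\hat B^\top-XB^\top)_{S_0}\|_F\le C\sqrt J\,\Omega$. Replacing $\hat X$ by $X$ costs at most $R\sqrt J\,\Omega$. As $|S_0|\ge I-2r$,
$$
\sigma\sqrt I\,\|\hat B-B\|_F\le\|X_{S_0}(\hat B-B)^\top\|_F\le C\sqrt J\,\Omega .
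$$
This is the first claim.

For the second, define
$$
\mathcal G_i(\theta)=\frac1J\sum_j\beta_j\big(\Phi(\alpha_j+\beta_j^\top\theta)-Y_{ij}\big),\qquad|\theta|\le R .
$$
Define $\hat{\mathcal G}_i$ in the same way with $\hat b_j$, and let $\tilde\theta_i$ minimize $|\hat{\mathcal G}_i|$ on this ball. The first claim gives $|\hat{\mathcal G}_i-\mathcal G_i|\le Ce_*$ uniformly. By (A1) and (A2), the Jacobian of $\mathcal G_i$ is at least $c\cdot\mathrm{Id}$. Hence
$$
c|\tilde\theta_i-\theta_i|\le|\mathcal G_i(\tilde\theta_i)-\mathcal G_i(\theta_i)|\le2|\mathcal G_i(\theta_i)|+Ce_* .
$$
Finally, $|\mathcal G_i(\theta_i)|\le R\varepsilon_i+|J^{-1}\sum_j\beta_j\xi_{ij}|$. The last norm does not depend on the rotation. By Hoeffding's inequality, with probability at least $1-\zeta$ it is at most $C\sqrt{\log(I/\zeta)/J}$ for all $i$. ∎

### A.5 Proofs of Corollaries 1 and 2

Take $s=0$, $\eta=1/2$ and $\zeta=1/8$. For large $J$, the failure probability in Theorem 2 is at most $1/4$. Since $t\ge J/4$, we have $g\le J/2$, so the arguments $g/2$ and $3g/2$ of $\omega$ are at most $3J/4$.

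*Corollary 1.* Assumption (A2) holds with $\kappa=\beta_{\min}^2/2$, and (1) holds with $h=\beta_{\min}$. Moreover,
$$
Je^{-R^2D^2}\le N(D)\le Je^{-\beta_{\min}^2D^2}.
$$
Thus $\omega_+^2$ and $\omega_-^2$ both have order $\log(J/g)$. Theorem 2 gives
$$
\ell^2\le C\big(1+I/J+\min\{r,\log(J/g)\}\big).
$$
The minimum is at least $\log2$, so it absorbs the term $1$. Theorem 3 gives the matching lower bound. ∎

*Corollary 2.* Let $v$ be uniform on a great circle of the unit sphere. For each $j$,
$$
P\big(|\beta_j^\top v|\le1/D\big)\ge\frac2\pi\min\Big\{1,\frac1{RD}\Big\}.
$$
Averaging over $v$ gives $N(D)\ge\frac{2J}{e\pi}\min\{1,1/(RD)\}$. Hence $\omega(u)\ge cJ/u$ for $u<2J/(e\pi)$. For the remaining $u\le3J/4$, the same bound follows from $N(D)\ge Je^{-R^2D^2}$. Theorem 3 now gives the lower bound.

Assume (3) and $I\le J$. For each unit $v$, at most $J/4$ bills have $|\beta_j^\top v|\le1/(8A)$. Since $J-t>J/2$, assumption (A2) holds with $\kappa=1/(256A^2)$. Also,
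$$
\sum_je^{-D^2(\beta_j^\top v)^2}=\int_0^\infty\#\{j:|\beta_j^\top v|\le x\}\,2D^2x\,e^{-D^2x^2}\,dx\le\frac g4+\frac{AJ}D .
$$
Therefore $\omega_+\le4AJ/g$. Since $\rho\le\sqrt2$, Theorem 2 gives $\ell\le C\min\{\sqrt r,J/g\}$, which is the upper bound. ∎
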